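# Generic Mechanisms: Identifiable Disentanglement without Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

*Mechanistic independence* identifies latent factors from the form of the generator, whatever their distribution. The most general derivative-based theorem of this kind, due to Matthes, Han and Shen, permits only polynomial interactions between factors. It also assumes irreducibility and separability, which for $K$ factors force $d_x\ge d_s+K$, where $d_x$ and $d_s$ are the observed and latent dimensions. We prove that for *generic* mechanisms both assumptions can be dropped and $d_x=d_s+1$ suffices, which is optimal. The result extends to a much weaker independence criterion, which admits softmax masks, attention and arbitrary interactions among up to $K-1$ factors. We determine exactly which interaction patterns are generically identifiable. For polynomial interactions we also prove stability under inexact reconstruction, and a deterministic theorem that strictly contains the earlier one.

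## 1 Introduction

A representation is disentangled if its slots correspond to the factors that produced the data. Identifiability asks whether fitting the data forces this correspondence. Under nonlinear mixing, statistical independence of the factors does not force it (Hyvärinen & Pajunen, 1999).

One remedy is to limit how factors interact inside the generator. Brady et al. (2023) let them act on disjoint pixels, Lachapelle et al. (2023) let their effects add, and Brady et al. (2025) admit quadratic cross terms. Matthes et al. (2025) arrange these conditions in a chain,
$$\text{D}\Rightarrow \text{H}_2\Rightarrow \text{H}_3\Rightarrow\cdots,$$
where Type $\text{H}_n$ means that all $n$-th derivatives involving two different factors vanish. Their Theorem 5 gives local identifiability for every $n$. This is the theorem we improve.

Its proof compares derivatives at a single point. To prevent cancellations it assumes *separability*: the $n$-th derivatives of each factor must be linearly independent of those of the other factors and of all lower derivatives. Moreover, Type $\text{H}_n$ generally excludes the masked decoders used in object-centric learning (Locatello et al., 2020).

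We instead compare the *values* of generator and decoder on a finite grid. A decoder with limited interactions has few degrees of freedom on a grid. If it splits a true factor, then that factor takes a different value at each point of a suitable grid, and a generic mechanism has too many degrees of freedom to be matched. Our contributions are:

- We introduce Type C independence, which is weaker than every Type $\text{H}_n$, and prove that it generically yields identifiability. We give a necessary and sufficient condition on the interaction pattern (Theorems 1 and 2, Proposition 1).
- For Type $\text{H}_n$ and $d_x>d_s$, we show that almost every slot-wise polynomial perturbation of any generator is identifiable, with an explicit degree and a Hölder stability bound (Theorem 3).
- We show that, even without genericity, the part of separability that compares different factors is unnecessary for $n\ge3$ and can be weakened for $n=2$ (Theorem 4).

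**Notation.** Let $[K]=\{1,\dots,K\}$ and $s_E=(s_i)_{i\in E}$. The derivative with respect to slot $j$ is $D_j$. Norms are Euclidean or operator norms.

## 2 Disentanglement and Generic Identifiability

### 2.1 Data Generating Process

The source space is a nonempty open set $\mathcal S\subseteq\prod_{i=1}^K\mathbb R^{d_i}$, with $d_i\ge1$ and $d_s=\sum_i d_i$. Our statements are local, so we work in coordinates. The latent distribution plays no role.

Let $\mathcal E$ be a family of nonempty subsets covering $[K]$. Each $E\in\mathcal E$ carries a $C^1$ *mechanism* $f_E:\prod_{i\in E}\mathbb R^{d_i}\to\mathbb R^{m_E}$. A $C^1$ *compositor* $\Phi:\mathcal S\times\prod_E\mathbb R^{m_E}\to\mathbb R^{d_x}$, with arguments $(s,(w_E)_E)$, combines them into the generator
$$g(s)=\Phi\big(s,(f_E(s_E))_{E\in\mathcal E}\big).$$
For an additive generator, $\mathcal E$ consists of the singletons and $\Phi=\sum_i w_i$.

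**Definition 1 (Exposure).** The mechanism $f_E$ is *exposed at* $s$ if
$$\operatorname{rank}\big[\,Dg(s)\ \ \ D_{w_E}\Phi\,\big]>d_s,$$
where $D_{w_E}\Phi$ is evaluated at the argument defining $g(s)$. It is *exposed* if this holds on a dense subset of $\mathcal S$.

For an immersion $g$, this says that changing the output of $f_E$ can move the observation off the data manifold. If $D_{w_E}\Phi$ is onto, as it is for sums and softmax masks, exposure just means $d_x>d_s$.

### 2.2 Disentangled Representations

A decoder is a map $\hat g:\mathcal Z\to\mathbb R^{d_x}$ on a nonempty open set $\mathcal Z\subseteq\prod_{j=1}^L\mathbb R^{e_j}$, with $e_j\ge1$.

**Definition 2 (Local disentanglement).** A *transition map* is a $C^1$ diffeomorphism $v$ from an open subset of $\mathcal Z$ onto an open subset of $\mathcal S$ such that $\hat g=g\circ v$ on its domain. The decoder *matches* $g$ if such domains cover $\mathcal Z$. A matching decoder is *locally partially disentangled* if every transition map has, near each point, the form
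$$v(z)=\big(v_1(z_{\sigma(1)}),\dots,v_K(z_{\sigma(K)})\big)$$
for a surjection $\sigma:[K]\to[L]$. If also $L=K$, it is *locally disentangled*.

Matthes et al. assume that $g$ and $\hat g$ are local diffeomorphisms onto the same manifold. Then $\hat g$ matches $g$, and inverting $v$ gives their notion of local disentanglement. In that setting their Theorem 1 makes local disentanglement global, provided $\mathcal S$ is simply connected, its slices with one factor fixed are path-connected, and $\hat g$ is a covering map.

For a transition map $v$ and $A\subseteq[K]$, we record which target slots affect $s_A$:
$$J_z(A)=\{j\in[L]: D_jv_i(z)\ne0\text{ for some }i\in A\}.$$

### 2.3 Genericity

Let $\mathcal M$ be the space of tuples $f=(f_E)_E$, with the metrizable topology of $C^1$ convergence on compact sets. A law on $\mathcal M$ is *diffuse* if it is the law of
$$f_E=f_E^0+\sum_{l\ge1}\theta_{E,l}\,\varphi_{E,l},\qquad E\in\mathcal E,$$
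for some fixed $f^0\in\mathcal M$, where:

1. The $\varphi_{E,l}$ are real $C^1$ functions whose finite linear combinations interpolate arbitrary values on any finite set.
2. The $\theta_{E,l}\in\mathbb R^{m_E}$ are independent and have Lebesgue densities.
3. The series converges in $\mathcal M$ almost surely.

For example, take the functions $e^{-\|y\|^2/2}y^\alpha/\sqrt{\alpha!}$ with $\mathcal N(0,\varepsilon^2I)$ coefficients. This gives a Gaussian process with squared-exponential kernel, arbitrary mean $f^0$ and arbitrarily small variance.

**Definition 3 (Genericity).** A property holds for *generic* $f$ if it holds on a $G_\delta$ subset of $\mathcal M$ that has probability one under every diffuse law.

Letting $\varepsilon\to0$ in the example shows that such a set is dense, so the property is also generic in the sense of Baire. Only the ground truth is assumed generic. The decoder may be chosen with full knowledge of $f$.

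## 3 Identifiability via Generic Mechanisms

### 3.1 Local Identifiability of Type C

Fix a countable *library* $\mathfrak L$ of locally Lipschitz maps into $\mathbb R^{d_x}$, each defined on an open subset of some $\mathbb R^r$. We assume that it contains all polynomial maps with integer coefficients.

**Definition 4 (Mechanistic independence of Type C).** Let $\mathcal F$ be a family of subsets covering $[L]$. A decoder is of *Type C* (for composition) with respect to $\mathcal F$ if, near each point,
$$\hat g(z)=\Psi\big(u_1(z_{F_1}),\dots,u_r(z_{F_r})\big)\tag{1}$$
for some $\Psi\in\mathfrak L$, sets $F_l\in\mathcal F$ and arbitrary real functions $u_l$. It is of *Type* $\text{C}_q$ if $\mathcal F$ can be chosen with all members of size at most $q$.

Constants and coordinates of $z$ are admissible functions $u_l$, so $\Psi$ may have any finite number of trainable real weights. One library can therefore hold every finite network built from affine layers, ReLUs, softmax and attention. A Type $\text{C}_1$ decoder processes each slot by an arbitrary function and passes the results to any such network.

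**Theorem 1 (Preservation of interaction sets).** *Fix $\Phi$ and $\mathfrak L$. For generic $f$, the following holds simultaneously for all $L$, $\mathcal Z$, $\mathcal F$ and $\hat g$. Suppose that:*

1. *$f_E$ is exposed.*
2. *$\hat g$ is of Type C with respect to $\mathcal F$.*

*Then for every transition map $v$ and every $z$ in its domain, $J_z(E)$ is contained in a member of $\mathcal F$.*

Thus the inputs of a true mechanism cannot be spread over target slots that the decoder never processes together. Identifiability follows by a combinatorial argument.

**Theorem 2 (Local identifiability of Type C).** *Fix $\Phi$ and $\mathfrak L$. For generic $f$, if all mechanisms are exposed, then every decoder $\hat g$ matching $g$ satisfies the following.*

1. *Suppose $1\le q\le K$, $\mathcal E$ contains all $q$-element subsets of $[K]$, and $\hat g$ is of Type $\text{C}_q$ with $L>q$. Then $L\le K$ and $\hat g$ is locally partially disentangled. If $L=K$, it is locally disentangled.*
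2. *Suppose no member of $\mathcal E$ contains another, and*
$$\bigcap_{E\in\mathcal E:\ i\in E}E=\{i\}\qquad\text{for all }i\in[K].\tag{2}$$
*If $L=K$, $e_i=d_i$ for all $i$, and $\hat g$ is of Type C with respect to $\mathcal E$, then $\hat g$ is locally disentangled.*

Neither part assumes irreducibility or separability, and the decoder need not use the true compositor. In part 1 the slot dimensions need not be known. The condition $L>q$ is needed because every map is of Type $\text{C}_L$. The dimension bound and condition (2) are also sharp.

**Proposition 1 (Sharpness).** *Let $K\ge2$, $L=K$ and $e_i=d_i$ for all $i$.*

1. *If $d_x=d_s$, every immersion $g$ is matched by a linear decoder that is not locally disentangled.*
2. *If (2) fails and $\Phi\in\mathfrak L$, then for every $f$ some decoder of Type C with respect to $\mathcal E$ matches $g$ and is not locally disentangled.*

### 3.2 Local Identifiability of Type H

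Let $n\ge2$. A $C^n$ map is of *Type* $\text{H}_n$ if its $n$-th derivative vanishes whenever two arguments lie in different slots. For such decoders, finitely many generic coefficients are enough.

**Theorem 3 (Local identifiability and stability of Type $\text{H}_n$).** *Let $d_x>d_s$, and let the positive integer $N$ satisfy*
$$(d_x-d_s)N^2>d_x\Big(2N-1+\tbinom{n-1}{2}\Big).\tag{3}$$
*Let $g^0:\mathcal S\to\mathbb R^{d_x}$ be any $C^1$ map, and put $g_\theta(s)=g^0(s)+\sum_ip_i(s_i)$, where $\theta$ lists the coefficients of polynomial maps $p_i$ of degree less than $N^2$. For Lebesgue-almost every $\theta$:*

1. *Every Type $\text{H}_n$ decoder matching $g_\theta$ is locally partially disentangled, and locally disentangled if $L=K$.*
2. *For every compact $\Omega\subset\mathcal S$ and $\Lambda\ge1$ there is a constant $c$ with the following property. Let $\hat g$ be of Type $\text{H}_n$ on the open cube $B$ of half-width $1$ centered at $z$. Let $v:B\to\Omega$ be $C^1$, with $Dv$ bounded by $\Lambda$ and $\Lambda$-Lipschitz. Then for all $i$ and $j\ne k$,*
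$$\min\{\|D_jv_i(z)\|,\|D_kv_i(z)\|\}\le c\,\Big(\sup_B\|\hat g-g_\theta\circ v\|\Big)^{1/(2\kappa)},$$
*where $\kappa=(N^2-1)(N^2d_s+1)+1$.*

The perturbation preserves Type $\text{H}_n$, so if $g^0$ is of that type, then $g_\theta$ is itself an admissible decoder. Since $d_x/(d_x-d_s)\le d_s+1$, the value $N=n(d_s+1)$ always satisfies (3). For $n=2$ and $d_x>4d_s$, one can take $N=2$, so cubic perturbations suffice.

We next give a criterion for an individual generator. Let $O_s\subseteq\mathbb R^{d_x}$ be the span of all partial derivatives of $g$ at $s$ of orders $1,\dots,n-1$. Let $T_s$ be the symmetric $n$-linear map $D^ng(s)$ taken modulo $O_s$. Write $V_i\subseteq\mathbb R^{d_s}$ for the coordinate subspace of slot $i$. A direct sum of subspaces is *$T_s$-orthogonal* if $T_s$ vanishes whenever two arguments lie in different summands.

**Theorem 4 (Deterministic identifiability of Type $\text{H}_n$).** *Let $g$ be an immersion of Type $\text{H}_n$. Every Type $\text{H}_n$ decoder matching $g$ is locally partially disentangled if, for all $s$ in a dense subset of $\mathcal S$:*

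1. *For each $i$, $T_s$ is nonzero on $V_i$, and $V_i$ is not a $T_s$-orthogonal sum of two nonzero subspaces.*
2. *In the case $n=2$ only: for $i\ne k$, the only linear maps $A:V_k\to V_i$ and $A':V_i\to V_k$ with $T_s(\xi,A\eta)=T_s(A'\xi,\eta)$ for all $\xi\in V_i$, $\eta\in V_k$ are $A=0$ and $A'=0$.*

Theorem 5 of Matthes et al. reaches the same conclusion from two hypotheses. *Irreducibility* is condition 1 at every point, with $D^ng(s)$ in place of $T_s$. *Separability* says that the image of $D^ng(s)$ on $V_i$ meets the span of $O_s$ and the images on the other $V_k$ only in zero. (Their definition asks for this at some point, but their proof uses it at each point considered, and we read it that way.)

**Proposition 2.** *For every $n\ge2$, irreducibility and separability imply conditions 1 and 2 of Theorem 4, and the converse fails.*

## 4 Discussion

### 4.1 An Extended Hierarchy

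By Lemma 3 below, a Type $\text{H}_n$ map is locally a sum of slot-wise functions and a polynomial. For smooth maps, the chain of criteria therefore continues:
$$\text{D}\Rightarrow\text{H}_2\Rightarrow\text{H}_3\Rightarrow\cdots\Rightarrow\text{C}_1\Rightarrow\text{C}_2\Rightarrow\cdots\Rightarrow\text{C}_{K-1}.$$
Theorem 2 gives generic identifiability at each new level. The next level, $\text{C}_K$, imposes no constraint.

| Result | Interactions | Further hypotheses | Observed dimension |
|---|---|---|---|
| Lachapelle et al. (2023) | additive | sufficient nonlinearity | at least $d_s+\sum_i\binom{d_i+1}{2}$ |
| Matthes et al. (2025), Theorem 5 | polynomial | irreducible, separable | at least $d_s+K$ |
| Theorem 2 | up to Type $\text{C}_{K-1}$ | generic, exposed | down to $d_s+1$ (optimal) |

### 4.2 Applicability and Limitations

Theorem 2 covers soft occlusion, shading and transparency whenever they arise by compositing exposed per-object features (see Example 1). It also holds when all objects share one mechanism (Remark 1).

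A generic theorem does not certify a particular generator, and exceptions exist (Example 3). Theorem 4 does certify particular generators, but only for Type $\text{H}_n$. Theorems 1 and 2 concern exact matching. They do not prevent a large compositor from *approximating* an entangled decoder. We prove stability only for Type $\text{H}_n$, with a small exponent. Finally, we do not subsume the support-based theorems (Types D, M and S) of Matthes et al., which cover non-generic generators such as sparse linear maps.

## 5 Related Work

Besides the work cited in the introduction, Brady et al. (2026) study extrapolation in the class with polynomial interactions. Wiedemer et al. (2023) use generators of the form $\Phi(f_1(s_1),\dots,f_K(s_K))$ to study generalization with observed latents. Other identifiability results rely on mixture priors with piecewise-affine decoders (Kori et al., 2024; Wu, 2026), orthogonal Jacobians (Simon et al., 2026), or Jacobian supports (Zheng et al., 2022; 2026). Condition (2) has the form of the structural sparsity condition of Zheng et al. (2022). Here it is imposed on interaction sets, and the Jacobian may have no zero entries.

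Our tools have classical sources. Counting parameters to rule out superpositions goes back to Hilbert's (1902) discussion of his thirteenth problem. Perturbation by interpolating functions follows Sauer et al. (1991), and the Borel–Cantelli argument for a Hölder bound is in the manner of Hunt & Kaloshin (1999). Blagojević et al. (2013) use generic polynomials to construct grid-free hypersurfaces. The case of two scalar additive factors in $\mathbb R^3$ belongs to Lie's theory of double translation surfaces, which Wirtinger extended to hypersurfaces that are sums of curves (see Pereira & Pirio, 2011). The commutation argument in Theorem 4 is due to Harrison (1975); see Fang et al. (2025) for his theory in the quadratic case. The outline of that proof follows Matthes et al.

## 6 Conclusion

For generic exposed mechanisms, identifiability is decided by which factors are processed together. One observed dimension beyond the latent dimension can suffice, and neither vanishing cross derivatives nor separability is required. Stability for general compositors of bounded size remains open.

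## References

- P. Blagojević, B. Bukh, R. Karasev. Turán numbers for $K_{s,t}$-free graphs: topological obstructions and algebraic constructions. *Israel J. Math.*, 2013.
- J. Brady, R. Zimmermann, Y. Sharma, B. Schölkopf, J. von Kügelgen, W. Brendel. Provably learning object-centric representations. *ICML*, 2023.
- J. Brady, J. von Kügelgen, S. Lachapelle, S. Buchholz, T. Kipf, W. Brendel. Interaction asymmetry: a general principle for learning composable abstractions. *ICLR*, 2025.
- J. Brady, B. Schölkopf, T. Kipf, S. Buchholz, W. Brendel. Is generation required for data-efficient perception? *ICML*, 2026.
- L. Fang, H.-L. Huang, J. Huang. Simultaneous block diagonalization of a set of symmetric matrices via congruence. arXiv:2503.01166, 2025.
- D. K. Harrison. A Grothendieck ring of higher degree forms. *J. Algebra*, 1975.
- D. Hilbert. Mathematical problems. *Bull. Amer. Math. Soc.*, 1902.
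- B. Hunt, V. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity*, 1999.
- A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.
- A. Kori et al. Identifiable object-centric representation learning via probabilistic slot attention. *NeurIPS*, 2024.
- S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.
- F. Locatello et al. Object-centric learning with slot attention. *NeurIPS*, 2020.
- S. Matthes, Z. Han, H. Shen. Mechanistic independence: a principle for identifiable disentangled representations. arXiv:2509.22196, 2025.
- J. V. Pereira, L. Pirio. An invitation to web geometry. arXiv:1107.0595, 2011.
- T. Sauer, J. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.*, 1991.
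- M. C. Simon, P. Frossard, C. De Vleeschouwer. Unsupervised disentanglement without compromises: how functional orthogonality enforces identifiability. arXiv:2606.21385, 2026.
- T. Wiedemer, P. Mayilvahanan, M. Bethge, W. Brendel. Compositional generalization from first principles. *NeurIPS*, 2023.
- P. Wu. Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182, 2026.
- Y. Zheng, I. Ng, K. Zhang. On the identifiability of nonlinear ICA: sparsity and beyond. *NeurIPS*, 2022.
- Y. Zheng, Z. Li, S. Fan, A. G. Wilson, K. Zhang. Diverse dictionary learning. arXiv:2604.17568, 2026.

## A Proofs

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $H:U\to\mathbb R^c$ be a $C^1$ submersion on an open set $U\subseteq\mathbb R^a\times\mathbb R^b$. Let $\Gamma$ be a locally Lipschitz map from an open subset of $\mathbb R^p$ to $\mathbb R^c$. If $a+p<c$, then*
$$\{\theta\in\mathbb R^b: H(x,\theta)\in\operatorname{im}\Gamma\text{ for some }x\text{ with }(x,\theta)\in U\}$$
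*is a Lebesgue null set.*

*Proof.* Cover $U$ by countably many open sets, on each of which $H$ is the first component of a $C^1$ diffeomorphism $\chi$ onto an open subset of $\mathbb R^c\times\mathbb R^{a+b-c}$. The parameters arising from one such set lie in the image of
$$(y,y')\mapsto \operatorname{pr}_{\mathbb R^b}\,\chi^{-1}(\Gamma(y),y').$$
This map is locally Lipschitz on an open set of dimension $p+a+b-c<b$, so its image is null. ∎

*Proof of Theorem 1.* If $d_x\le d_s$, no mechanism is exposed, so assume $d_x>d_s$.

**Step 1.** *Construction of the exceptional set.*

A *pattern* consists of a set $E\in\mathcal E$, an integer $q\ge1$, a map $\Psi\in\mathfrak L$ with $r$ arguments, a map $\omega:[r]\to[q]$, and a coordinate projection $\pi:\mathbb R^{d_x}\to\mathbb R^{d_s+1}$. There are countably many patterns. Fix one and put
$$N=r+1,\qquad G=\{0,\dots,N-1\}^q,\qquad M=N^q.$$
Let $Y$ be the vector space of maps $y=(y_1,\dots,y_r):G\to\mathbb R^r$ such that $y_l(t)$ does not depend on $t_{\omega(l)}$. Then
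$$\dim Y=rN^{q-1}<M.\tag{4}$$
The map $\Gamma(y)=(\pi\Psi(y(t)))_{t\in G}$ is locally Lipschitz on an open subset of $Y$.

Let $\mathcal B\subseteq\mathcal M$ consist of those $f$ for which there are $\mathbf s=(s^t)_{t\in G}\in\mathcal S^G$ and $y\in\operatorname{dom}\Gamma$ such that:

- (i) the points $s^t_E$ are pairwise distinct;
- (ii) $\pi[\,Dg\ \ D_{w_E}\Phi\,]$ is onto at every $s^t$;
- (iii) $(\pi g(s^t))_{t\in G}=\Gamma(y)$.

As conditions on $(f,\mathbf s,y)$, (i) and (ii) are open and (iii) is closed, so together they define an $F_\sigma$ set. The space $\mathcal S^G\times\operatorname{dom}\Gamma$ is $\sigma$-compact, and projection along a compact factor is a closed map. Hence $\mathcal B$ is $F_\sigma$.

**Step 2.** *$\mathcal B$ has probability zero under every diffuse law.*

Fix a diffuse law and an integer $R\ge1$. Let $g_{f,\theta}$ be the generator obtained by adding $\sum_{l\le R}\theta_l\varphi_{E,l}$ to $f_E$. Define the $C^1$ map
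$$H_f(\mathbf s,\theta)=(\pi g_{f,\theta}(s^t))_{t\in G}\in\mathbb R^{M(d_s+1)}.$$
Let $\mathcal B_R$ be the set of $f$ for which, at some $\mathbf s$, the derivative $DH_f(\mathbf s,0)$ is onto and $H_f(\mathbf s,0)\in\operatorname{im}\Gamma$. As in Step 1, $\mathcal B_R$ is $F_\sigma$, hence measurable.

The $t$-th component of $DH_f(\mathbf s,0)(\dot{\mathbf s},\dot\theta)$ is
$$\pi Dg(s^t)\,\dot s^t+\pi D_{w_E}\Phi\,\sum_{l\le R}\dot\theta_l\,\varphi_{E,l}(s_E^t).$$
Under (i), once $R$ is large, the sums can be prescribed arbitrarily and independently for all $t$. Under (ii), the derivative is then onto. Thus $\mathcal B\subseteq\bigcup_R\mathcal B_R$.

Now condition on all random coefficients except $\theta=(\theta_{E,1},\dots,\theta_{E,R})$, and let $f'$ be the tuple obtained by setting these $R$ coefficients to zero. If $f\in\mathcal B_R$, then $H_{f'}(\mathbf s,\theta)\in\operatorname{im}\Gamma$ at a point of the open set on which $H_{f'}$ is a submersion. By (4),
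$$Md_s+\dim Y<M(d_s+1),$$
so Lemma 1 confines $\theta$ to a null set. Since $\theta$ has a density and is independent of the other coefficients, Fubini's theorem gives $\mathbb P(\mathcal B_R)=0$.

Consequently, a generic $f$ lies outside $\mathcal B$ for every pattern.

**Step 3.** *A failure of the theorem places $f$ in some $\mathcal B$.*

Suppose $J_z(E)$ lies in no member of $\mathcal F$. Nonzero blocks of $Dv$ stay nonzero nearby, so the same is true in a neighborhood of $z$. Since $v$ is open, we may move $z$ so that $f_E$ is exposed at $v(z)$. Choose $\pi$ so that the matrix in (ii) is onto at $v(z)$, and take a representation (1) near $z$.

Write $J_z(E)=\{j_1,\dots,j_q\}$. For each $l\in[r]$, choose $\omega(l)$ with $j_{\omega(l)}\notin F_l$. This specifies a pattern.

For each $\nu\in[q]$, choose a vector $\xi_\nu$ supported in slot $j_\nu$ with $Dv_E(z)\xi_\nu\ne0$. Some linear functional $\lambda$ is nonzero on all these images. Rescale the $\xi_\nu$ so that $\lambda(Dv_E(z)\xi_\nu)=1$. For $h>0$ and $t\in G$, put
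$$z^t=z+h\sum_{\nu=1}^qN^{\nu-1}t_\nu\,\xi_\nu,\qquad s^t=v(z^t).$$
As $h\to0$,
$$\lambda(s_E^t)=\lambda(v_E(z))+h\sum_\nu N^{\nu-1}t_\nu+o(h).$$
The integers $\sum_\nu N^{\nu-1}t_\nu$ are pairwise distinct, so (i) holds for small $h$. Condition (ii) holds for small $h$ by continuity.

Finally, set $y_l(t)=u_l(z^t_{F_l})$. This does not depend on $t_{\omega(l)}$, so $y\in Y$. Moreover $g(s^t)=\hat g(z^t)=\Psi(y(t))$, which gives (iii). Hence $f\in\mathcal B$. ∎

**Remark 1 (Shared mechanisms).** Suppose $\mathcal E$ consists of singletons, the slots have equal dimension, and $f_1=\dots=f_K$ is a single generic function. Theorems 1 and 2 remain valid. For $E=\{i\}$, add to (i) the open condition that $s_i^t\ne s_k^{t'}$ for all $k\ne i$ and all $t,t'$. In Step 2, perturb the common function and also prescribe the value zero at every $s_k^{t'}$ with $k\neq i$. In Step 3, choose $v(z)$ with pairwise distinct slots. This is possible because such points, like the points of exposure, form a dense open set. The added condition then holds for small $h$.

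### A.2 Proof of Theorem 2

The next lemma is essentially Lemma 2 of Matthes et al. (2025).

**Lemma 2.** *A matching decoder is locally partially disentangled if $|J_z(\{i\})|\le1$ for every transition map, every $z$ and every $i$.*

*Proof.* Since $Dv(z)$ is invertible, $J_z(\{i\})=\{\sigma_z(i)\}$ for a surjection $\sigma_z$. Nonzero blocks stay nonzero nearby, so $\sigma_z$ is locally constant. On a small box, $D_jv_i$ therefore vanishes for all $j\ne\sigma_z(i)$, and $v_i$ depends only on slot $\sigma_z(i)$. ∎

*Proof of Theorem 2.* Take $f$ as in Theorem 1. Fix $v$ and $z$, and write $J=J_z$. The map $J$ preserves unions. By invertibility of $Dv(z)$, it sends nonempty sets to nonempty sets, and $J([K])=[L]$. By Lemma 2, it suffices to show that each $J(\{i\})$ is a singleton.

**Part 1.** Theorem 1 gives $|J(A)|\le q$ whenever $|A|\le q$. Suppose $|J(\{i\})|\ge2$, and start from $A=\{i\}$. While $|J(A)|\le q$, add an index that enlarges $J(A)$. Such an index exists because $q<L$.

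Throughout, $|J(A)|\ge|A|+1$, so $|A|\le q-1$ before each addition. The process thus ends with $|A|\le q$ and $|J(A)|>q$, a contradiction.

**Part 2.** The determinant expansion gives a permutation $\tau$ of the $d_s$ coordinates with $Dv(z)_{a,\tau(a)}\ne0$ for all $a$. Let $m$ be its order. Rows and columns are divided into slots in the same way, so $i\in J^m(\{i\})$ for every $i$, where $J^m$ is the $m$-th iterate.

Applying Theorem 1 $m$ times gives, for each $E\in\mathcal E$, some $E'\in\mathcal E$ with
$$E\subseteq J^m(E)\subseteq E'.$$
No member of $\mathcal E$ contains another, so $J^m(E)=E$. By (2), $J^m(\{i\})=\{i\}$.

If $j\in J(\{i\})$, then $J^{m-1}(\{j\})$ is a nonempty subset of $\{i\}$, so $j$ determines $i$. The sets $J(\{i\})$ are therefore $K$ disjoint nonempty subsets of $[K]$, and each is a singleton. ∎

### A.3 Proof of Proposition 1

For part 1, fix $s\in\mathcal S$ and an invertible matrix $B$ with no zero entry. Put $A=Dg(s)B$ and $\hat g(z)=Az$ on the open set $A^{-1}g(\mathcal S)$. Composing $A$ with local inverses of $g$ gives transition maps whose domains cover this set. One of them has derivative $B$ at $A^{-1}g(s)$, so $\hat g$ is not locally disentangled.

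For part 2, choose $k\ne i$ such that every member of $\mathcal E$ containing $i$ also contains $k$. Let $v$ be the linear shear that adds the first coordinate of slot $k$ to the first coordinate of slot $i$. For each $E\in\mathcal E$, the component $v_E(z)$ depends only on $z_E$. Hence $\hat g=g\circ v$, defined on $v^{-1}(\mathcal S)$, has the form (1) with $\Psi=\Phi$. But $J_z(\{i\})=\{i,k\}$. ∎

### A.4 Proof of Theorem 3

The following normal form is due to Brady et al. (2025).

**Lemma 3.** *On an open box, a Type $\text{H}_n$ map equals $\sum_j\hat g_j(z_j)$ plus a polynomial of degree less than $n$.*

*Proof.* Translate so that the box contains $0$. Let $\alpha$ be a multi-index of order $n$ supported in slot $j$, and write $\partial^\alpha=\partial_a\partial^\beta$. Since $n\ge2$, we have $\beta\neq0$. For a coordinate $b$ outside slot $j$, it follows that $\partial_b\partial^\alpha\hat g=\partial_a(\partial_b\partial^\beta\hat g)=0$ as distributions. Thus $\partial^\alpha\hat g$ depends only on $z_j$. All $n$-th derivatives of $\hat g(z)-\sum_j\hat g(0,\dots,z_j,\dots,0)$ therefore vanish. ∎

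*Proof of Theorem 3.* It suffices to treat one source slot $i$ at a time. Put $G=\{0,\dots,N-1\}^2$ and $M=N^2$.

**Step 1.** *Decoder values on a grid lie in a fixed subspace.*

Let $W\subseteq(\mathbb R^{d_x})^G$ be spanned by the functions of $t_1$ alone, the functions of $t_2$ alone, and vector multiples of $t_1^at_2^b$ with $a,b\ge1$ and $a+b<n$. By (3),
$$\dim W\le d_x\Big(2N-1+\tbinom{n-1}2\Big)<M(d_x-d_s).\tag{5}$$
Let $\xi$ and $\xi'$ be supported in two different target slots. By Lemma 3, $(\hat g(z+t_1\xi+t_2\xi'))_{t\in G}\in W$ whenever this grid lies in a box on which $\hat g$ is of Type $\text{H}_n$.

**Step 2.** *Exact identifiability.*

Put $H(\mathbf s,\theta)=(g_\theta(s^t))_{t\in G}$. If the points $s_i^t$ are distinct, the polynomials
$$\ell_t(x)=\prod_{t'\ne t}\frac{\langle x-s_i^{t'},\,s_i^t-s_i^{t'}\rangle}{\|s_i^t-s_i^{t'}\|^2}\tag{6}$$
have degree $M-1$, and $\ell_t$ equals one at $s_i^t$ and zero at the other points. So $H$ is a submersion on the open set where these points are distinct. By (5) and Lemma 1, for almost every $\theta$ there is no such $\mathbf s$ with $H(\mathbf s,\theta)\in W$.

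Suppose a transition map had $D_jv_i(z)\ne0$ and $D_kv_i(z)\ne0$ with $j\ne k$. The grid from Step 3 of Section A.1, built on the two slots $j$ and $k$, would give distinct points $s_i^t$. By Step 1, $H(\mathbf s,\theta)\in W$, a contradiction. Lemma 2 now proves part 1.

**Step 3.** *A lower bound on the distance to $W$.*

By (5), there is a matrix $\Pi$ with $Md_s+1$ orthonormal rows that annihilates $W$. Fix a compact set $\Omega\subset\mathcal S$ and a ball $\Theta$ of parameters. Let $\Omega_\delta\subseteq\Omega^G$ be the set of configurations whose points $s_i^t$ are pairwise at distance at least $\delta$. The implied constants below do not depend on $\delta\in(0,1]$.

For $\mathbf s\in\Omega_\delta$, the coefficients of (6) are $O(\delta^{1-M})$. So the linear part of the affine map $\theta\mapsto\Pi H(\mathbf s,\theta)$ has a right inverse of norm $O(\delta^{1-M})$. Hence, for $\rho>0$,
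$$\operatorname{vol}\{\theta\in\Theta:\|\Pi H(\mathbf s,\theta)\|\le\rho\}=O\big((\rho\,\delta^{1-M})^{Md_s+1}\big).$$
The set $\Omega_\delta$ contains a $\delta^\kappa$-net of $O(\delta^{-\kappa Md_s})$ points. Also, $H$ is Lipschitz in $\mathbf s\in\Omega^G$, uniformly over $\Theta$. A union bound over the net gives
$$\operatorname{vol}\Big\{\theta\in\Theta:\inf_{\mathbf s\in\Omega_\delta}\|\Pi H(\mathbf s,\theta)\|\le\delta^\kappa\Big\}=O\big(\delta^{\kappa-(M-1)(Md_s+1)}\big)=O(\delta).$$
Apply the Borel–Cantelli lemma along $\delta=2^{-l}$. The sets $\Omega_\delta$ shrink as $\delta$ grows and are empty for large $\delta$. So for almost every $\theta\in\Theta$ there is $c_1>0$ such that
$$\|\Pi H(\mathbf s,\theta)\|\ge c_1\delta^\kappa\qquad\text{for all }\delta>0,\ \mathbf s\in\Omega_\delta.\tag{7}$$
By countable exhaustion of $\mathcal S$ and of the parameter space, almost every $\theta$ admits such a constant for every compact $\Omega$.

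**Step 4.** *Stability.*

Let $\mu=\min\{\|D_jv_i(z)\|,\|D_kv_i(z)\|\}\le\Lambda$, and assume $\mu>0$. Choose unit vectors $\xi,\xi'$ in slots $j,k$ whose images under $Dv_i(z)$ have norm at least $\mu$. After a change of sign, the images have nonnegative inner product. Their unit bisector $\lambda$ then satisfies
$$\alpha=\langle\lambda,Dv_i(z)\xi\rangle\ge\mu/2,\qquad\alpha'=\langle\lambda,Dv_i(z)\xi'\rangle\ge\mu/2.$$
Put $h=\mu^2/(8\Lambda M^2)$ and $z^t=z+h(t_1\xi/\alpha+Nt_2\xi'/\alpha')$. Then $\|z^t-z\|\le2hM/\mu<1$, and Taylor's theorem gives
$$\big|\langle\lambda,v_i(z^t)-v_i(z)\rangle-h(t_1+Nt_2)\big|\le\frac\Lambda2\Big(\frac{2hM}{\mu}\Big)^2=\frac h4.$$
Thus $\mathbf s=(v(z^t))_t$ lies in $\Omega_{h/2}$. By Step 1, $\Pi$ annihilates $(\hat g(z^t))_t$, so (7) yields
$$c_1\Big(\frac{\mu^2}{16\Lambda M^2}\Big)^\kappa\le\sqrt M\,\sup_B\|\hat g-g_\theta\circ v\|.$$
This proves part 2. ∎

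### A.5 Proof of Theorem 4

Let $v$ be a transition map. The immersion $g$ has local $C^n$ left inverses, so $v$ is $C^n$. The condition $|J_z(\{i\})|\ge2$ is open in $z$. By Lemma 2, it therefore suffices to exclude it when $s=v(z)$ satisfies conditions 1 and 2. Write $T=T_s$.

**Step 1.** *Both sets of slots give $T$-orthogonal decompositions.*

For $\bigoplus_iV_i$ this is the Type $\text{H}_n$ property of $g$. By the higher-order chain rule,
$$D^n\hat g(z)\equiv D^ng(s)\big(Dv(z)\,\cdot,\dots,Dv(z)\,\cdot\big)\pmod{O_s}.$$
So the images $W_j$ of the target slots under $Dv(z)$ also form a $T$-orthogonal decomposition of $\mathbb R^{d_s}$.

Let $Q_i$ and $P_j$ be the projections of the two decompositions. Any one of them, say $P$, satisfies
$$T(P\xi,\eta,\dots)=T(P\xi,P\eta,\dots)=T(\xi,P\eta,\dots).\tag{8}$$
By symmetry, $P$ can be moved between any two arguments.

**Step 2.** *If $T(\xi,\cdot,\dots,\cdot)=0$, then $\xi=0$.*

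By (8), each $Q_i\xi$ has the same property. Suppose $Q_i\xi\ne0$. If $d_i=1$, then $T$ vanishes on $V_i$. If $d_i>1$, the line through $Q_i\xi$ and any complement in $V_i$ form a $T$-orthogonal sum. Both contradict condition 1.

**Step 3.** *Each $P_j$ preserves each $V_i$.*

For $n\ge3$, (8) gives
$$T(P_jQ_i\xi,\eta,\zeta,\dots)=T(\xi,P_j\eta,Q_i\zeta,\dots)=T(Q_iP_j\xi,\eta,\zeta,\dots).$$
By Step 2, $P_jQ_i=Q_iP_j$.

For $n=2$, take $\xi\in V_i$ and $\eta\in V_k$ with $k\ne i$. Then (8) gives $T(\xi,Q_iP_j\eta)=T(Q_kP_j\xi,\eta)$. By condition 2, $Q_kP_j$ vanishes on $V_i$.

**Step 4.** *Each source slot lies in one target slot.*

By Step 3, $V_i=\bigoplus_jP_jV_i$, and this sum is $T$-orthogonal. By condition 1 only one summand is nonzero, so $V_i\subseteq W_{\sigma(i)}$ for some $\sigma(i)$. Comparing dimensions gives $W_j=\bigoplus_{\sigma(i)=j}V_i$. Hence $D_jv_i(z)=0$ for $j\ne\sigma(i)$. ∎

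### A.6 Proof of Proposition 2

By separability, a value of $D^ng(s)$ on $V_i$ that lies in $O_s$ is zero. So $T_s$ and $D^ng(s)$ vanish on the same tuples from $V_i$, and irreducibility gives condition 1.

Let $n=2$, and let $A,A'$ satisfy the identity in condition 2. Then $D^2g(s)(\xi,A\eta)$ lies in the span of $O_s$ and the image of $D^2g(s)$ on $V_k$. By separability it is zero for all $\xi\in V_i$. Step 2 of Section A.5 gives $A=0$, and symmetrically $A'=0$.

For the failure of the converse, take scalar slots. For $n=2$ and $K\ge3$, let
$$g(s)=\Big(s,\ \sum_is_i^2,\ \sum_i i\,s_i^2\Big).$$
The vectors $\partial_i^2g=(0,2,2i)$ are pairwise independent modulo $O_s$, so conditions 1 and 2 hold. Any three of them are dependent, so separability fails everywhere.

For $n\ge3$ and $K\ge2$, let
$$g(s)=\Big((s_i^a)_{i\in[K],\,1\le a<n},\ \sum_is_i^n\Big).$$
The space $O_s$ projects isomorphically onto the first $K(n-1)$ coordinates, so it does not contain the last basis vector $e$. Since $\partial_i^ng=n!\,e$ for every $i$, condition 1 holds and separability fails everywhere. ∎

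**Remark 2.** Under irreducibility, choose a nonzero value of $D^ng(s)$ on each $V_i$. Separability makes these $K$ vectors independent modulo $O_s$, and $\dim O_s\ge d_s$. This is why the earlier theorem requires $d_x\ge d_s+K$.

## B Examples

**Example 1 (Softmax masks).** Let $f_i=(a_i,c_i)$ give the mask logits and the appearance of object $i$, and let
$$g_p(s)=\frac{\sum_i e^{a_{i,p}(s_i)}\,c_{i,p}(s_i)}{\sum_i e^{a_{i,p}(s_i)}},\qquad p\in[d_x].$$
The derivative of the compositor in $c_i$ is diagonal with positive entries, so every mechanism is exposed when $d_x>d_s$. Include this compositor in $\mathfrak L$. By Theorem 2 with $q=1$, for generic mechanisms every matching masked decoder with $K\ge2$ slots is locally disentangled. By Remark 1, this remains true when all objects share one mechanism. Lachapelle et al. (2023) note that this decoder class lies outside their analysis.

**Example 2 (Interactions of the highest admissible order).** Let $K\ge2$, $d_x=d_s+1$ and
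$$g(s)=\sum_{k=1}^K f_k(s_{[K]\setminus\{k\}}).$$
Any $K-1$ factors may interact arbitrarily, in every observed coordinate. By Theorem 2 with $q=K-1$, for generic mechanisms every matching decoder of the same form is still locally disentangled.

**Example 3 (An exceptional generator).** Let $K\ge2$. The map $g(s)=(s,\|s\|^2)$ is additive and has $d_x=d_s+1$. It remains additive after any rotation of $s$, so it is not identifiable. By Theorem 3, almost every slot-wise polynomial perturbation of the stated degree, however small, removes this ambiguity.
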